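# From One Robust Solution to the Whole Solution Set: A Dichotomy for Semialgebraic Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar, Lee and Li described the robust solution set of an uncertain convex quadratic program in terms of one known solution. The set is polyhedral under scenario uncertainty and second-order cone representable under ellipsoidal uncertainty. We show that no compact convex semialgebraic uncertainty set lies between these two cases. If such a set is not a polytope, then finitely many robust linear constraints over it represent the second-order cone exactly, after projection. The constraints have rational data whenever the set is defined over the rationals. For each fixed set defined over the rationals, a dichotomy follows. Given one rational robust solution of a strictly feasible program, testing uniqueness, testing boundedness and approximately optimizing a linear function over the solutions in a box take polynomial time if the set is a polytope. Otherwise, each task is at least as hard as exact second-order cone feasibility. For convex polynomial programs under scenario uncertainty, these tasks take polynomial time when a rational solution is given. Without one, the first and third are PosSLP-hard, already for quadratic data.

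**Keywords** Robust optimization · optimal solution set · semialgebraic uncertainty · second-order cone representability · bi-level optimization · PosSLP

**AMS Classification** 90C25, 90C17, 90C60, 14P10.

## 1 Introduction

One optimal solution of a convex program determines all the others through simple first-order conditions [1, 2]. For a convex quadratic program these conditions are linear. Questions about the whole solution set, such as uniqueness, are then settled by linear programming.

Jeyakumar, Lee and Li [3] extended these characterizations to programs with uncertain data. For convex quadratic programs with uncertain linear constraints, they obtained a polyhedral description and a linear boundedness test under scenario uncertainty [3, Theorem 4.2, Corollary 4.1]. Under ellipsoidal uncertainty they obtained a second-order cone description [3, Theorem 4.1]. They also treated SOS-convex polynomial programs, and proposed using their descriptions in bi-level problems, where an outer objective is optimized over the robust solution set. It is natural to ask whether the polyhedral theory extends, in some form, to uncertainty sets other than polytopes.

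This paper has two aims. The first is to answer that question for all compact convex semialgebraic uncertainty sets. We prove that every such set that is not a polytope reproduces ellipsoidal uncertainty *exactly*, using auxiliary variables (Theorem 3.1). Rational data suffice when the set is defined over $\mathbb{Q}$, even if its boundary has no rational point. We deduce a complexity dichotomy for passing from one robust solution to the whole solution set (Theorem 4.1). The second aim is to determine what the known solution contributes under scenario uncertainty. With a rational solution in hand, the outer linear problem over a box can be approximated in polynomial time for all convex polynomial data (Proposition 5.1). Without one, it is PosSLP-hard to approximate within a constant (Theorem 5.1). Here PosSLP is the problem of deciding whether an integer given by a straight-line program is positive [4].

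The closest earlier work on representability goes in the opposite direction. Scheiderer proved that the second-order cone represents every closed convex semialgebraic planar set [5], and every compact convex semialgebraic set with Nash-smooth boundary of strictly positive curvature [6]. Fawzi showed that it does not represent the $3\times3$ semidefinite cone [7]. Representations *of* the second-order cone are known for particular cones, such as the relative entropy cone [8], but we know of no general result. Our proof uses the passage from slack factorizations to lifts [9] and Scheiderer's tensor technique [5]. Its new ingredient is a Bézout identity between the tangent gaps of two rescaled copies of an algebraic arc.

On the complexity side, Tarasov and Vyalyi [10] reduced PosSLP to semidefinite feasibility. The general hardness theorems for semialgebraic constraints in [11, 12] need a nonconvex constraint, whereas all constraints here are convex. Our complexity bounds are reductions. We know of no polynomial-time algorithm for PosSLP or for exact second-order cone feasibility, and we do not prove that none exists.

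The paper is organized as follows. Section 2 introduces the model and two lemmas. Section 3 proves the representation theorem. Section 4 derives the dichotomy for uncertain convex quadratic programs. Section 5 treats polynomial programs under scenario uncertainty. Section 6 concludes.

## 2 Preliminaries

Throughout, $\mathbb{F}$ is either $\mathbb{Q}$ or $\mathbb{R}$. A set is *semialgebraic over* $\mathbb{F}$ if it is a Boolean combination of polynomial inequalities with coefficients in $\mathbb{F}$. We use standard facts about such sets from [13]. We write $\|\cdot\|$ for the Euclidean norm and put
$$\mathcal L:=\{(t,x,y)\in\mathbb{R}^3:\ t\ge0,\ y\ge 0,\ x^2\le ty\}.$$
This is the second-order cone $\|(2x,t-y)\|\le t+y$. Conversely,
$$\|v\|\le\tau\iff \exists\, y:\ (\tau,v_i,y_i)\in\mathcal L\ \text{ for all } i,\quad \textstyle\sum_i y_i\le\tau. \tag{1}$$
A set is *second-order cone representable* if it is a coordinate projection of a set defined by finitely many second-order cone constraints.

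Let $Z\subseteq\mathbb{R}^q$ be nonempty, compact and convex, with support function $\sigma(z):=\max_{u\in Z}\langle u,z\rangle$.

**Definition 2.1. ($Z$-constraints)** *A $Z$-constraint over $\mathbb{F}$ is a condition*
$$\Big\langle b^0+\sum_{l=1}^q u_lb^l,\ x\Big\rangle+\gamma\le0\quad\forall u\in Z,$$
*with $b^0,\dots,b^q\in\mathbb{F}^n$ and $\gamma\in\mathbb{F}$. It is homogeneous if $\gamma=0$.*

Equivalently, $\sigma(Bx)+\langle b^0,x\rangle+\gamma\le0$, where $B$ has rows $b^1,\dots,b^q$. Ordinary linear inequalities are the case $B=0$.

Under the spectral norm uncertainty of [3, Section 4], the worst-case Hessian is $A_0+\rho I_n$, where $A_0\succeq0$ and $\rho\ge0$. We therefore study the robust counterpart
$$(QP_Z)\qquad \min_{x\in\mathbb{R}^n}\ \tfrac12\langle x,(A_0+\rho I_n)x\rangle+\langle h,x\rangle\quad\text{s.t. finitely many $Z$-constraints}.$$
Its set of minimizers is the *robust solution set* $S$. We write $(LP_Z)$ when $A_0=0$ and $\rho=0$. A program is *strictly feasible* if some point satisfies every constraint strictly for all $u\in Z$. Polytopes $Z$ give scenario uncertainty, and Euclidean balls give ellipsoidal uncertainty.

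**Remark 2.1.** Let $G\neq\emptyset$ be defined by $Z$-constraints $g_i(x,u)\le0$. The program
$$\min_{x,z}\ z\quad\text{s.t.}\quad g_i(x,u)\le z\ \ \forall u\in Z,\ \forall i,\qquad -z\le0$$
is a strictly feasible $(LP_Z)$ with $S=G\times\{0\}$. At every solution, $(0,\dots,0,1)$ is a Lagrange multiplier.

**Lemma 2.1. (A curved algebraic section)** *Let $Z$ be semialgebraic over $\mathbb{F}$ and not a polytope. Then there exist $z_0,z_1\in\mathbb{Q}^q$ and $P\in\mathbb{F}[s,T]$ such that $f(s):=\sigma(z_0+sz_1)$ has the following properties:*

1. *$f$ is analytic near $0$, and $f''(0)>0$;*
2. *$P(s,f(s))=0$ near $0$, and $\partial_TP(0,f(0))>0$;*
3. *the polynomial $s\mapsto P\big(s,f(r)+f'(r)(s-r)\big)$ has the same degree for all $r$ near $0$.*

*Proof.* The function $\sigma$ is semialgebraic over $\mathbb{F}$. So it is analytic on a dense open semialgebraic set $\Omega$, which has finitely many connected components. Suppose that $\nabla^2\sigma=0$ on $\Omega$. Then $\nabla\sigma$ takes finitely many values $u^1,\dots,u^k\in Z$ there, and $\sigma=\max_j\langle u^j,\cdot\rangle$ on $\Omega$. By continuity this holds everywhere, so $Z$ is a polytope, a contradiction.

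Hence there are rational $z_0\in\Omega$ and $z_1$ such that $f$ is analytic with $f''>0$ on an open interval $I\ni0$. The graph of $f$ is semialgebraic over $\mathbb{F}$ and has empty interior. Thus some nonzero $P\in\mathbb{F}[s,T]$ satisfies $P(s,f(s))=0$ on $I$. Choose $P$ of least degree in $T$. Then the analytic function $\partial_TP(s,f(s))$ is not identically zero, so its zeros in $I$ are isolated.

The coefficients of the polynomial in property 3 are analytic in $r\in I$, so its degree is constant outside a discrete subset of $I$. Move the origin to a rational point of $I$ outside both exceptional sets, and change the sign of $P$ if necessary. □

Let $\mathcal A$ be the ring of germs at $0$ of real analytic functions of one variable, and let
$$\mathcal B:=\mathcal A\otimes_{\mathbb{F}}\mathcal A.$$
In $\mathcal B$ we write $\varphi(s)$ for $\varphi\otimes1$ and $\varphi(r)$ for $1\otimes\varphi$. The homomorphism $\varphi\otimes\chi\mapsto\varphi(0)\chi(0)$ is written $\theta\mapsto\theta(0,0)$. The subring $\mathbb{F}[s]\otimes_{\mathbb F}\mathcal A$ is denoted by $\mathcal A[s]$. Its elements are polynomials in $s$ whose coefficients are germs in $r$.

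For $\mathbb{F}=\mathbb{Q}$, an identity in $\mathcal B$ is stronger than an identity of functions, because irrational constants cannot be moved between the factors. This is what will produce rational data. The next lemma is a version over $\mathbb{F}$ of [5, Proposition 3.5].

**Lemma 2.2. (Positive decomposition)** *If $\theta\in\mathcal B$ and $\theta(0,0)>0$, then $\theta$ is a finite sum $\sum_j p_j(s)c_j(r)$ with $p_j(0)>0$ and $c_j(0)>0$.*

*Proof.* Write $\theta=\sum_{i=1}^k\varphi_i\otimes\chi_i$, and regard $\varphi,\chi$ as vectors of germs. Then $\chi(0)$ lies in the open half-space $H=\{e\in\mathbb{R}^k:\langle e,\varphi(0)\rangle>0\}$. Choose a basis $e_1,\dots,e_k$ of $\mathbb{R}^k$, contained in $H$, in which $\chi(0)$ has positive coordinates. These are open conditions, so the basis may be taken rational. With $e_1^*,\dots,e_k^*$ the dual basis, put $p_j=\langle e_j,\varphi\rangle$ and $c_j=\langle e_j^*,\chi\rangle$. Both are positive at $0$. Since the change of basis is rational, $\sum_jp_j\otimes c_j=\theta$. □

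## 3 Solution Sets under Non-polytopal Uncertainty

We first show that the gap $(s-r)^2$ between a parabola and its tangent is a positive combination of the corresponding gaps for two rescaled copies of $f$.

**Lemma 3.1. (Bézout identity for tangent gaps)** *Let $f$ be as in Lemma 2.1. There exist positive rationals $\alpha_1,\alpha_2$ and elements $\theta_1,\theta_2\in\mathcal B$ with $\theta_i(0,0)>0$ such that*
$$(s-r)^2=\theta_1D_1+\theta_2D_2\quad\text{in }\mathcal B,$$
*where $f_i(s):=f(\alpha_is)$ and $D_i:=f_i(s)-f_i(r)-f_i'(r)(s-r)$.*

*Proof.* Put $\alpha_1=1$, and let $\alpha_2=\alpha$ be a positive rational to be chosen. Define
$$P_i(s,T):=P(\alpha_is,T),\qquad \ell_i:=f_i(r)+f_i'(r)(s-r)\in\mathcal A[s].$$
The identity $P_i(r,f_i(r))=0$ and its derivative show that the polynomial $P_i(s,\ell_i)\in\mathcal A[s]$ and its $s$-derivative vanish at $s=r$. Hence
$$-P_i(s,\ell_i)=(s-r)^2R_i\quad\text{for some }R_i\in\mathcal A[s],$$
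and $R_2(s,r)=\alpha^2R_1(\alpha s,\alpha r)$.

Write $P_i(s,T)-P_i(s,T')=(T-T')H_i(s,T,T')$, where $H_i$ is a polynomial over $\mathbb{F}$. Substitute $T=f_i(s)$ and $T'=\ell_i$, and put $\Gamma_i:=H_i(s,f_i(s),\ell_i)\in\mathcal B$. As $P_i(s,f_i(s))=0$, we obtain
$$\Gamma_iD_i=(s-r)^2R_i\quad\text{in }\mathcal B. \tag{2}$$
Here $\Gamma_i(0,0)=\partial_TP(0,f(0))>0$. Setting $r=0$ in (2) and comparing coefficients of $s^2$ gives
$$R_i(0,0)=\tfrac12\Gamma_i(0,0)f_i''(0)>0 .$$

In particular, all complex roots of $R_1(s,0)$ are nonzero. Choose $\alpha$ different from every quotient of two such roots. Then $R_1(s,0)$ and $R_2(s,0)$ have no common root. By property 3 of Lemma 2.1, the leading coefficients of $R_1$ and $R_2$ do not vanish at $r=0$. If $R_1$ has degree zero, it is a unit of $\mathcal A$. Otherwise, the resultant of $R_1$ and $R_2$ is nonzero at $r=0$, and so it is a unit of $\mathcal A$. In both cases there exist $E_1,E_2\in\mathcal A[s]$ with
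$$E_1R_1+E_2R_2=1. \tag{3}$$

For any real $\kappa$, replacing $(E_1,E_2)$ by $(E_1+\kappa R_2,E_2-\kappa R_1)$ preserves (3). Choose $\kappa$ so that both summands in (3) equal $1/2$ at $(0,0)$. Then $E_i(0,0)>0$. By (2) and (3), the elements $\theta_i:=E_i\Gamma_i$ have the required properties. □

**Theorem 3.1. (Exact representation of the second-order cone)** *Let $Z$ be compact, convex, semialgebraic over $\mathbb{F}$ and not a polytope. Then there is a cone $G\subseteq\mathbb{R}^3\times\mathbb{R}^N$, defined by finitely many homogeneous $Z$-constraints over $\mathbb{F}$, whose projection onto $\mathbb{R}^3$ is $\mathcal L$. Moreover, there is a constant $M$ such that $\|\xi\|\le M\|v\|$ for all $(v,\xi)\in G$.*

*Proof.* By Lemmas 3.1 and 2.2, there is an identity
$$(s-r)^2=\sum_{j=1}^k p_j(s)\,c_j(r)\,\big[\varphi_j(s)-\varphi_j(r)-\varphi_j'(r)(s-r)\big]\quad\text{in }\mathcal B, \tag{4}$$
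where $p_j(0),c_j(0)>0$ and $\varphi_j(s)=\sigma(z_0+\beta_jsz_1)$ with $\beta_j\in\{\alpha_1,\alpha_2\}$. Fix a rational $\delta>0$ such that all these functions are analytic on a neighbourhood of $[-\delta,\delta]$, with $p_j,c_j>0$ there.

*Step 1: a cone containing a lifted arc.* Consider the curve
$$w(s):=\Big(1,\ s,\ s^2,\ \big(p_j(s),\ sp_j(s),\ \varphi_j(s)p_j(s)\big)_{j=1}^k\Big),\qquad |s|\le\delta .$$
Let $W\subseteq\mathbb{R}^{3+3k}$ be the subspace defined by all homogeneous linear equations over $\mathbb{F}$ that $w$ satisfies identically. Finitely many of these equations suffice. Choose an integer $M_0\ge\max_{|s|\le\delta}\|w(s)\|_\infty$. Let $G_0$ consist of all $\zeta=(t,x,y,(t_j,x_j,y_j)_j)$ such that
$$\zeta\in W,\qquad |x|\le\delta t,\qquad \|\zeta\|_\infty\le M_0t,\qquad \sigma(t_jz_0+\beta_jx_jz_1)\le y_j\quad(1\le j\le k). \tag{5}$$
These are homogeneous $Z$-constraints over $\mathbb{F}$. Since $p_j(s)>0$ and $\sigma$ is positively homogeneous, $w(s)\in G_0$ for $|s|\le\delta$. So the projection $C_0$ of $G_0$ onto $(t,x,y)$ is a convex cone containing $(1,s,s^2)$ for $|s|\le\delta$.

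*Step 2: $C_0\subseteq\mathcal L$.* Let $\zeta\in G_0$. Its coordinates satisfy every $\mathbb{F}$-linear relation among the germs of the components of $w$. So there is an $\mathbb{F}$-linear map $\Lambda:\mathcal A\to\mathbb{R}$ that sends each component of $w$ to the corresponding coordinate of $\zeta$. Applying the map $\varphi\otimes\chi\mapsto\Lambda(\varphi)\chi$ to (4) yields
$$y-2rx+r^2t=\sum_{j=1}^kc_j(r)\Big[y_j-\varphi_j'(r)x_j-\big(\varphi_j(r)-r\varphi_j'(r)\big)t_j\Big]. \tag{6}$$
This holds for $r$ near $0$, and hence for all $|r|\le\delta$ by analyticity.

Fix such an $r$ and an index $j$, and let $u\in Z$ attain $\sigma(z_0+\beta_jrz_1)$. The affine function $s\mapsto\langle u,z_0+\beta_jsz_1\rangle$ minorizes $\varphi_j$ and agrees with it at $r$. Thus
$$\beta_j\langle u,z_1\rangle=\varphi_j'(r),\qquad \langle u,z_0\rangle=\varphi_j(r)-r\varphi_j'(r).$$
The $j$th bracket in (6) therefore equals $y_j-\langle u,t_jz_0+\beta_jx_jz_1\rangle$, which is nonnegative by (5). So $y-2rx+r^2t\ge0$ for all $|r|\le\delta$.

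By (5), $t\geq 0$, and $t=0$ forces $\zeta=0$. If $t>0$, the choice $r=x/t$ gives $y\ge x^2/t$. In both cases $(t,x,y)\in\mathcal L$.

*Step 3: from the arc to the whole cone.* Identify $(t,x,y)$ with the matrix $\begin{pmatrix}t&x\\x&y\end{pmatrix}$, so that $\mathcal L$ is the positive semidefinite cone. For an invertible rational $2\times2$ matrix $Q$, the cone $QC_0Q^T$ lies in $\mathcal L$. It contains $ee^T$ whenever $e$ is a multiple of $Q(1,s)^T$ with $|s|<\delta$. As $Q$ varies, these sets of directions form an open cover of the real projective line. Take a finite subcover, given by $Q_1,\dots,Q_m$. Every element of $\mathcal L$ is a sum of matrices $ee^T$, so
$$\mathcal L=\sum_{i=1}^mQ_iC_0Q_i^T .$$

Define $G$ by $m$ copies of (5), with projections $X_i\in C_0$, together with the equation $v=\sum_iQ_iX_iQ_i^T$. Then $G$ projects onto $\mathcal L$. Since $0\preceq Q_iX_iQ_i^T\preceq v$, each $X_i$ is bounded by a constant multiple of $\|v\|$. By (5), so are the remaining variables. □

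For instance, the theorem gives rational data for $Z=\{u\in\mathbb{R}^2:u_1^4+u_2^4\le3\}$, whose boundary is a curve of genus three without rational points.

**Corollary 3.1. (No intermediate class of solution sets)** *Let $Z$ be compact, convex, semialgebraic and not a polytope. Then every nonempty second-order cone representable set is a coordinate projection of the robust solution set of a strictly feasible $(LP_Z)$. If $Z$ is itself second-order cone representable, in particular if $q=2$, then no other nonempty sets arise in this way.*

*Proof.* The first assertion follows from (1), Theorem 3.1 and Remark 2.1. If $Z$ is second-order cone representable, then so is the cone of affine functions nonnegative on $Z$ [5, Corollary 1.9]. That cone is linearly isomorphic to the epigraph of $\sigma$. Hence the feasible set and the solution set of every $(LP_Z)$ are second-order cone representable. Finally, every closed convex semialgebraic subset of $\mathbb{R}^2$ is second-order cone representable [5, Theorem 0.1]. □

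**Remark 3.1.** Within its linear span, a non-polyhedral closed convex semialgebraic cone $K$ is linearly isomorphic to the epigraph of a finite sublinear function. This function is the support function of a set $Z$ as in Theorem 3.1. Thus $\mathcal L$ is a linear image of a linear section of a finite power of $K$. In this sense, the second-order cone is the weakest non-polyhedral closed convex semialgebraic cone.

The next example shows that semialgebraicity cannot simply be omitted.

**Example 3.1. (Failure without semialgebraicity)** Let $Z$ be the convex hull of the compact set $\{(0,0)\}\cup\{(1/j,1/j^2):j\ge1\}$. It is not a polytope. The boundary of its polar about an interior point is covered by countably many lines. So that polar has countably many faces, and the same holds for the epigraph $K$ of $\sigma$. Having countably many faces is preserved by finite products, affine preimages and projections. Since $\mathcal L$ has uncountably many faces, no finite system of $Z$-constraints represents it.

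## 4 Solution Sets of Uncertain Convex Quadratic Programs

We now work in the Turing model. The input is a program with rational data and a rational point $a$ that is promised to lie in $S$. We consider three tasks.

- **Uniqueness:** decide whether $S=\{a\}$.
- **Boundedness:** decide whether $S$ is bounded.
- **Outer optimization:** given rational $c$, $R>0$ and $\varepsilon>0$ in binary, compute $\min\{\langle c,x\rangle:x\in S,\ \|x-a\|_\infty\le R\}$ to within $\varepsilon$.

The last task is the linear case of the bi-level problem proposed in [3, Section 7].

*Exact second-order cone feasibility*, abbreviated SOCF, asks whether a system
$$\|A_ix+c_i\|\le\langle b_i,x\rangle+\beta_i,\qquad i=1,\dots,m, \tag{7}$$
with rational data has a real solution. We use two published facts.

- **(F1)** There is a polynomial $p$ such that every feasible system (7) of bit size $L$ has a solution of norm at most $2^{2^{p(L)}}$. This is a special case of the radius bounds for semialgebraic sets in [14].
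- **(F2)** Linear programs with coefficients in a fixed real algebraic number field are solvable in polynomial time [15].

**Theorem 4.1. (Dichotomy for robust solution sets)** *Fix a nonempty compact convex set $Z$, semialgebraic over $\mathbb{Q}$. Consider strictly feasible programs $(QP_Z)$ with rational data and a given rational solution $a$.*

1. *If $Z$ is a polytope, all three tasks are solvable in polynomial time.*
2. *If $Z$ is not a polytope, SOCF reduces in polynomial time to each of the three tasks. This holds already for $(LP_Z)$, with $a=0$, $\varepsilon=1/3$ and a Lagrange multiplier supplied.*
3. *If $Z$ is the Euclidean unit ball and $q\ge2$, each task is polynomial-time Turing equivalent to SOCF.*

*Proof.* 1. The vertices of $Z$ form a finite set that is semialgebraic over $\mathbb{Q}$. So their coordinates lie in a fixed real number field. By [3, Theorem 4.2], $S$ is defined by the constraints at these vertices together with
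$$(A_0+\rho I_n)(x-a)=0,\qquad\langle(A_0+\rho I_n)a+h,\,x-a\rangle=0. \tag{8}$$
Each task then amounts to at most $2n$ linear programs, and (F2) applies.

2. Given (7), put $k=p(L)$. Consider the following homogeneous system in $(x,t,s_0,\dots,s_k)$:
$$\begin{aligned}&\|A_ix+s_kc_i\|\le\langle b_i,x\rangle+s_k\beta_i\quad(1\le i\le m),\qquad \|x\|_\infty\le t,\\&s_0=t/2,\qquad (t,s_{j-1},s_j)\in\mathcal L,\quad s_j\le t\quad(1\le j\le k).\end{aligned} \tag{9}$$
If $t=0$, all variables vanish. If $t>0$, induction gives $s_k\ge2^{-2^k}t>0$, so $x/s_k$ solves (7). Conversely, suppose that (7) is feasible, and take a solution $\bar x$ as in (F1). Then $t=1$, $s_j=2^{-2^j}$ and $x=s_k\bar x$ solve (9).

Rewrite the norm constraints by (1). Then replace every occurrence of $\mathcal L$ by a copy of the rational system in Theorem 3.1, whose size depends only on $Z$. By (1) and the bound in that theorem, all variables are at most $Rt$ in absolute value, for an integer $R$ computable in polynomial time.

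Remark 2.1 turns this system into a strictly feasible $(LP_Z)$ with solution $a=0$ and an explicit multiplier. Its solution set $S$ is a cone. If (7) is infeasible, then $S=\{0\}$. If (7) is feasible, then $S$ is unbounded and contains a point with $t=1$ and maximum norm at most $R$. Each of the three tasks distinguishes these cases, the third with outer objective $-t$.

3. By [3, Theorem 4.1], $S$ is defined by (8) and rational second-order cone constraints. We have $S\ne\{a\}$ if and only if, for some $i$ and some sign, the system
$$x\in S,\qquad(\pm(x_i-a_i),\,1,\,y)\in\mathcal L$$
is feasible. The recession cone of $S$ is obtained by deleting the constant terms, and the same test at $0$ decides boundedness. Outer optimization follows by bisection. Part 2 gives the converse reductions. □

The next example gives an obstruction that needs no complexity assumption.

**Example 4.1. (A second solution can have exponential algebraic degree)** Let $Z$ be as in part 2. For $k\ge1$, consider
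$$x_0=2t,\quad y_0=t/2,\quad(t,x_j,x_{j-1})\in\mathcal L,\quad(t,y_j,y_{j-1})\in\mathcal L\quad(1\le j\le k),\quad(x_k,t,y_k)\in\mathcal L.$$
If $t=0$, all variables vanish. If $t=1$, the constraints give
$$0\le x_k\le2^{1/2^k},\qquad 0\le y_k\le2^{-1/2^k},\qquad x_ky_k\ge1 .$$
So $x_k=2^{1/2^k}$, and this value is attained.

Theorem 3.1 and Remark 2.1 give a strictly feasible $(LP_Z)$ with $O(k)$ variables and constraints, whose coefficients come from a finite set of rationals depending only on $Z$. Its solution set is unbounded and contains $0$. At every other solution, $x_k/t=2^{1/2^k}$, which has degree $2^k$ over $\mathbb{Q}$. In particular, $0$ is the only rational robust solution.

## 5 Uncertain Convex Polynomial Programs

We turn to the scenario model of [3, Section 5],
$$(PP)\qquad\min_{x\in\mathbb{R}^n}\ \max_{1\le j\le p_0}f(x,u_j)\quad\text{s.t.}\quad g_i(x,v_i^l)\le0,\quad l=1,\dots,p_i,\ \ i=1,\dots,m.$$
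The scenario polynomials have rational coefficients, their exponents are written in unary, and they are promised to be convex. They need not be SOS-convex.

Although $S$ may be curved here, the behaviour in Example 4.1 cannot occur. The procedure below is that of Abrams and Kerzner [16]. We include it, with its bit complexity, for comparison with Theorems 4.1 and 5.1.

**Proposition 5.1. (Scenario uncertainty with a known solution)** *Given $(PP)$ and a rational $a\in S$, one can compute the affine hull of $S$ and a rational point of its relative interior in polynomial time. All three tasks of Section 4 are solvable in polynomial time.*

*Proof.* The optimal value is known from $a$. So $S=\{x:h_i(x)\le0,\ i=1,\dots,k\}$ for explicit rational convex polynomials $h_i$. Put
$$I=\{i:h_i(a)=0\},\qquad V_i=\{d:\langle\nabla h_i(x),d\rangle=0\ \ \forall x\},\qquad V_J=\bigcap_{i\in J}V_i .$$
Linear equations for $V_i$ are read off from the coefficients of $h_i$. Starting from $J=\emptyset$, we maintain $J\subseteq I$ with $S\subseteq a+V_J$.

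Seek $d\in V_J$ with $\langle\nabla h_i(a),d\rangle\le-1$ for all $i\in I\setminus J$. If none exists, linear programming gives a nonzero $\lambda\ge0$, supported on $I\setminus J$, such that $\sum_i\lambda_i\nabla h_i(a)\perp V_J$. For $x\in S$,
$$0\ge\sum_i\lambda_ih_i(x)\ge\sum_i\lambda_i\langle\nabla h_i(a),x-a\rangle=0 .$$
So each $h_i$ with $\lambda_i>0$ vanishes on $S$, and hence on every line through $a$ and another point of $S$. A finite convex function that is constant on a line is constant on every parallel line [17, Section 8]. Thus $S\subseteq a+V_i$, and we add these indices to $J$.

After at most $k$ enlargements a vector $d$ is found. Bit sizes do not accumulate, because each linear program is formed from the original data. For $i\in J$, the polynomial $h_i$ vanishes on $a+V_J$. Let $L$ be the input size. Taylor's formula gives $\tau=2^{-\mathrm{poly}(L)}$ such that $h_i(a+\tau d)\le-\tau/2$ for all $i\notin J$. Therefore the affine hull of $S$ is $a+V_J$, which decides uniqueness. Also, $S$ contains a relative ball of radius $2^{-\mathrm{poly}(L)}$ about $a+\tau d$.

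For outer optimization, choose $\tau$ and this ball small enough to lie in the given box. Gradients provide a separation oracle, so the ellipsoid method [18] applies in $a+V_J$.

Finally, a nonincreasing convex polynomial on $\mathbb{R}$ is affine, and the asymptotic slope of a convex function along a direction does not depend on the base point. So $d$ is a recession direction of $S$ exactly when each polynomial $\langle\nabla h_i(\cdot),d\rangle$ is a nonpositive constant. These conditions are linear in $d$, so linear programming decides boundedness. □

We now show that the known solution is essential, unless PosSLP is solvable in polynomial time. An instance of PosSLP is a sequence of additions, subtractions and multiplications starting from $1$. The question is whether the final integer is positive. Simulating arithmetic at a tiny scale is a standard device; see, for example, [12]. The point of the proof below is to enforce the simulation with convex quadratic inequalities alone.

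**Theorem 5.1. (Scenario uncertainty without a known solution)** *From an instance of PosSLP one can construct, in polynomial time, a strictly feasible program $(PP)$ with a linear objective and convex quadratic constraints, such that $S$ is a nonempty subset of $[-1,1]^n$ and the following hold for a designated coordinate $s_0$.*

1. *If the integer is not positive, then $S$ is a single point, at which $s_0=0$.*
2. *If the integer is positive, then $S$ contains points with $s_0=0$ and with $s_0=1/2$.*

*Hence, when no solution is given, it is PosSLP-hard to decide uniqueness, or to approximate $\max_S s_0$ with error less than $1/4$.*

*Proof. Step 1: arithmetic with one bounded function.* Replacing the output $N$ by $2N-1$, we may assume that $N\ne0$. Put $\psi(x)=x^2/(1+x^2)$ and
$$\mu(x,y):=\frac{\psi(x+y)-\psi(x-y)}4=\frac{xy}{(1+(x+y)^2)(1+(x-y)^2)} .$$
Represent each intermediate integer $N'$ by a pair $(p,q)$ of rational functions of $\epsilon$ such that
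$$p=N'\epsilon^d+O(\epsilon^{d+1}),\qquad q=\epsilon^d+O(\epsilon^{d+1})$$
for some $d\ge1$. Use $(\epsilon,\epsilon)$ for $1$. Use $(\mu(p,p'),\mu(q,q'))$ for a product, and $(\mu(p,q')\pm\mu(p',q),\mu(q,q'))$ for a sum or difference.

The final function $p$ is computed from $1$ and $\epsilon$ by $L$ field operations, where $L$ is linear in the number of operations of the instance. By induction, $p$ is a quotient of nonzero integer polynomials whose coefficient vectors have $\ell_1$-norm at most $2^{2^L-1}$. Such polynomials have no root in $]0,2^{-2^L}[$. So $p$ has the sign of $N$ throughout this interval.

For $0<\eta\le1/4$, applying $\psi$ to $\eta$ a total of $L$ times produces a value of $\epsilon$ in that interval. The whole computation now has the form
$$y_0=\eta,\qquad y_j=\psi(x_j)\quad(1\le j\le\nu),$$
where $\nu=O(L)$ does not depend on $\eta$, and $x_j$ denotes a linear form in $y_0,\dots,y_{j-1}$ of $\ell_1$-norm at most $2$. The output $\omega$ is the value of a linear form $\ell$ in the $y_j$ of $\ell_1$-norm at most $1$, and $\omega$ has the sign of $N$.

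Fix $\eta=5^{-\nu-4}$. The nonzero rational $\omega$ is obtained from $1$ by some number $k=O(\nu)$ of field operations. The same induction gives $|\omega|\ge2^{-2^k}$.

*Step 2: enforcing the computation.* Mark the computed values with a star, and put $w_j^*=x_j^*/(1+(x_j^*)^2)$. Induction gives $|y_j^*|\le\eta$ and $|x_j^*|,|w_j^*|\le2\eta$. Treat $v=(y_j,w_j)_{j=1}^\nu$ as variables, with $y_0=\eta$ fixed. Define
$$e(v):=\big(y_j-x_jw_j,\ \ w_j-x_j+x_jy_j\big)_{j=1}^\nu,\qquad g(v):=8\sum_{j=1}^\nu5^{\nu-j}\big(y_j^2+w_j^2-x_jw_j\big).$$
Direct substitution gives $e(v^*)=0$ and $g(v^*)=0$.

Let $\xi_j$ be the linear part of $x_j$ as a function of $v$. Then $\xi_j^2\le4\sum_{1\le i<j}y_i^2$, so
$$y_j^2+w_j^2-\xi_jw_j\ \ge\ y_j^2+\tfrac12w_j^2-2\sum_{1\le i<j}y_i^2 .$$
Since $\sum_{j>i}5^{\nu-j}<5^{\nu-i}/4$, the quadratic part of $g$ is at least $4\|v\|^2$. The quadratic part of each component $e_i$ is at most $2\|v\|^2$ in absolute value. Hence every $g\pm e_i$ is convex.

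Put $d=v-v^*$, and let $J$ be the Jacobian of $e$ at $v^*$. The map $J_0d:=(d_{y_j},\ d_{w_j}-\xi_j(d))_j$ satisfies $\|d\|_\infty\le3\|J_0d\|_\infty$. The bounds on the starred values give
$$\|(J-J_0)d\|_\infty\le6\eta\|d\|_\infty,\qquad|\langle\nabla g(v^*),d\rangle|\le24\cdot5^\nu\eta\,\|d\|_\infty .$$
Each convex function $g\pm e_i$ lies above its linearization at $v^*$. As $6\eta+24\cdot5^\nu\eta<1/12$, it follows that
$$g(v)+\|e(v)\|_\infty\ \ge\ \langle\nabla g(v^*),d\rangle+\|Jd\|_\infty\ \ge\ \tfrac14\|v-v^*\|_\infty . \tag{10}$$

*Step 3: the robust program.* Consider
$$\begin{aligned}\min\quad&z_1+5z_2\\ \text{s.t.}\quad&g(v)+\langle u,e(v)\rangle\le z_2\quad\text{for all }u\text{ with }\|u\|_1\le1,\\&\ell(v)\le z_1,\qquad s_k\le z_1,\qquad s_{j-1}^2\le s_j\quad(1\le j\le k).\end{aligned}$$
This program is strictly feasible, and its only uncertain constraint has $4\nu$ convex quadratic scenarios.

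Put $\omega_+=\max\{\omega,0\}$. Every feasible point satisfies $z_1\ge\max\{\ell(v),0\}\ge\omega_+-\|v-v^*\|_\infty$. By (10), its objective value is at least $\omega_++\frac14\|v-v^*\|_\infty$. The value $\omega_+$ is attained at $v=v^*$, $z=(\omega_+,0)$, $s=0$. Therefore
$$S=\{(v^*,\omega_+,0)\}\times\{s:\ s_{j-1}^2\le s_j\ (1\le j\le k),\ \ s_k\le\omega_+\}.$$
Since $\omega_+\le\eta$, all coordinates of points of $S$ lie in $[-1,1]$. If $N<0$, then $\omega_+=0$, which forces $s=0$. If $N>0$, then both $s=0$ and $s_j=2^{-2^j}$ are admissible. □

**Remark 5.1.** The programs in Theorem 5.1 belong to the quadratic class of [3, Corollary 5.1]. Also, by (10), the convex quadratic system $g\pm e_i\le0$, $\ell\ge0$ is feasible exactly when $N>0$. A rational convex quadratic inequality can be written in the form (7), with auxiliary variables, by rational diagonalization. So SOCF is PosSLP-hard (compare [10]), and therefore so are the three tasks in Theorem 4.1(2).

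## 6 Conclusions

Among compact convex semialgebraic uncertainty sets, the scenario and ellipsoidal cases of [3, Section 4] are adjacent. A polytope yields polyhedral robust solution sets. Every other such set yields, after projection, all nonempty second-order cone representable sets. For a non-polytopal set defined over $\mathbb{Q}$, there is consequently no polynomial-time analogue of the boundedness test in [3, Corollary 4.1], unless exact second-order cone feasibility is solvable in polynomial time.

These results also show where the bi-level approach proposed in [3] can be efficient. Under scenario uncertainty, one rational inner solution turns a PosSLP-hard approximation problem into a polynomial-time one. Under non-polytopal uncertainty defined over $\mathbb{Q}$, the problem remains as hard as exact second-order cone feasibility even when a solution and its multipliers are known.

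Two questions remain open. The first is how the size of the representation in Theorem 3.1 must grow with the degree of the boundary of $Z$. The second is whether, for every fixed $Z$ that is semialgebraic over $\mathbb{Q}$, the three tasks reduce back to SOCF.
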